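# Two sums at a time: a short proof of the gap bounds for Tseng's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm, Sedlmayer, Csetnek and Boţ stated ergodic gap bounds for the *Forward-Backward-Forward (FBF)* method and for its variant *FBFp*, which reuses past gradients, with both exact and stochastic oracles. We derive all four bounds from one telescoping identity and the triangle inequality. The proof compares two sums of squares and needs neither a Lyapunov function with memory nor an auxiliary sequence of iterates. It also avoids an invalid exchange of supremum and expectation in the original argument. The step size ranges and the deterministic constant are unchanged, and the variance constant drops from 18 to 13.

## 1 Introduction

Convex-concave minimax problems are a standard model for the training of Generative Adversarial Networks. With this application in mind, Böhm, Sedlmayer, Csetnek and Boţ [1] study Tseng's FBF method [2] and FBFp, which is the forward-reflected-backward method of Malitsky and Tam [3]. Their main results, Theorems 3.1 and 3.2 of [1], bound the restricted gap of the averaged iterates by

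$$
\frac{D^2}{2\sum_k\alpha_k}\qquad\text{and, in expectation,}\qquad \frac{D^2+18\sigma^2\sum_k\alpha_k^2}{2\sum_k\alpha_k}
$$

in the deterministic and the stochastic setting, respectively. Here $\alpha_k$ are the step sizes, $\sigma^2$ bounds the variance, and $D$ is the diameter of the set on which the gap is measured.

**Contribution.** Both methods move from $z_k$ to $w_k$ by a proximal step and then to $z_{k+1}$ by a correction. Let $q^2$ and $p^2$ be the expected sums of the squared lengths of the proximal steps and of the corrections, and let $s^2=\sigma^2\sum_k\alpha_k^2$. We show that

$$
2\Big(\sum_k\alpha_k\Big)\,\mathbb E[\text{gap}]\le D^2+(p+s)^2-q^2 .
$$

The triangle inequality then bounds $p$ in terms of $q$ and $s$, and all four results follow. The two methods differ only in that last step.

The supremum inside the expectation is handled by using the same telescoping identity twice, once for the iterates and once for their deviations from the mean. We know of no earlier complete proof of the stochastic bound with the constants stated in [1].

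**Organization.** Section 2 fixes the problem and reviews the known proofs. Section 3 states the results. Section 4 shows by example that the exchange of supremum and expectation can produce a false bound. The complete proof is Appendix B, which does not depend on the example.

## 2 Minimax problems as monotone inclusions

### 2.1 The problem

We consider

$$
0\in F(w)+\partial r(w),
$$

where $F:\mathbb R^m\to\mathbb R^m$ is monotone and $L$-Lipschitz, and $r:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The main example is

$$
\min_x\max_y\ \Psi(x,y):=f(x)+\Phi(x,y)-h(y). \tag{1}
$$

Here $\Phi$ is convex-concave with $L$-Lipschitz gradient, and $f,h$ are proper, convex and lower semicontinuous. It corresponds to $F=(\nabla_x\Phi,-\nabla_y\Phi)$ and $r(x,y)=f(x)+h(y)$.

From convex analysis we use that $\partial r$ is monotone and that $\operatorname{prox}_{\lambda r}=(\mathrm{Id}+\lambda\partial r)^{-1}$ is everywhere defined and nonexpansive.

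### 2.2 Known proofs

For deterministic FBF the closest work is the hybrid proximal extragradient framework of Solodov and Svaiter [4], with the ergodic analysis of Monteiro and Svaiter [5]. It rests on each correction being no longer than the preceding proximal step. The inclusion (5) and the identity (7) below are standard in that framework, and we claim nothing new for this case.

For FBFp the comparison can fail in an individual iteration. Analyses of this and related single-call methods therefore carry a term such as $\|w_k-w_{k-1}\|^2$ in a Lyapunov function [1, 3, 6, 7, 8]. In [1] this also involves a separate treatment of the first iteration, several uses of Young's inequality, and a parameter tuned to make the extra terms telescope. We compare only the totals. Summing before comparing is familiar from optimistic online learning [9, 10].

In the stochastic case, [1] takes expectations at a fixed comparison point $z$ and maximizes over $z$ afterwards. This bounds $\sup_z\mathbb E$, whereas the theorem concerns the larger quantity $\mathbb E\sup_z$. Alacaoglu, Fercoq and Cevher [11] pointed out the same problem in the analysis of another algorithm.

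The usual remedy is the auxiliary sequence of Nemirovski, Juditsky, Lan and Shapiro [12]. See [13, 14, 15] for its use and [16] for a recent overview of the resulting bounds. It adds $\lambda D^2+s^2/\lambda$ to the numerator for some $\lambda>0$, so it does not give the coefficient of $D^2$ stated in [1].

We use instead the vector form of Chebyshev's association inequality: a random point and its image under a monotone operator have nonnegative covariance. Its classical proof compares two independent copies. Comparing two runs is also the idea behind stability bounds for minimax algorithms [17].

All numbering and all comments on [1] refer to the preprint of June 2020. We recall that the later journal version states the stochastic bound with larger constants, but we have not checked its text.

## 3 Main results

### 3.1 Measure of optimality

For $w,z\in\mathbb R^m$ put

$$
H(w,z):=\begin{cases}\Phi(u,y)-\Phi(x,v)&\text{for problem (1), with } w=(u,v),\ z=(x,y),\\ \langle F(z),w-z\rangle&\text{otherwise.}\end{cases}
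$$

Given a compact set $B$, the restricted gap [1, 18] of a point $w\in\operatorname{dom}r$ is

$$
G_B(w):=\sup_{z\in B}\ \{H(w,z)+r(w)-r(z)\}.
$$

In the first case this is the minimax gap $\sup_{(x,y)\in B}\{\Psi(u,y)-\Psi(x,v)\}$. In both cases

$$
H(\cdot,z)\ \text{is convex}\qquad\text{and}\qquad H(w,z)\le\langle F(w),w-z\rangle. \tag{2}
$$

In the second case the inequality is the monotonicity of $F$. In the first it is the sum of $\Phi(u,y)-\Phi(u,v)\le\langle\nabla_y\Phi(u,v),y-v\rangle$ and $\Phi(u,v)-\Phi(x,v)\le\langle\nabla_x\Phi(u,v),u-x\rangle$.

### 3.2 Methods

Let $F(\cdot\,;\xi)$, $\xi\sim Q$, be a measurable estimator of $F$.

**Algorithm 3.1** (generalized FBF [1]). Fix $z_0\in\mathbb R^m$ and numbers $\alpha_k>0$. For $k\ge0$ set

$$
\left\lfloor\begin{array}{l}
w_k=\operatorname{prox}_{\alpha_kr}\big(z_k-\alpha_kF(\diamondsuit_k;\triangle_k)\big)\\
z_{k+1}=w_k+\alpha_k\big(F(\diamondsuit_k;\triangle_k)-F(w_k;\xi_k)\big),
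\end{array}\right.
$$

with samples $\eta_k,\xi_k\sim Q$ and one of the following choices.

- **FBF:** $\diamondsuit_k=z_k$ and $\triangle_k=\eta_k$.
- **FBFp:** $\diamondsuit_k=w_{k-1}$ and $\triangle_k=\xi_{k-1}$, where $w_{-1}=z_0$ and $\xi_{-1}=\eta_0$.

The deterministic methods are the special case $F(\cdot\,;\xi)=F$.

### 3.3 Convergence

Let $B$ be compact with diameter $D$, and let $z_0\in B$. Fix $K\ge1$. All sums run over $k=0,\dots,K-1$, and

$$
A:=\sum\alpha_k,\qquad \bar w_K:=\frac1A\sum\alpha_kw_k .
$$

**Theorem 3.1** (deterministic). *Suppose that $F$ is evaluated exactly and that we run*

*(i) FBF with $\alpha_k\le 1/L$, or*

*(ii) FBFp with $\alpha_k\le 1/(2L)$.*

*Then*

$$
G_B(\bar w_K)\le\frac{D^2}{2A}.
$$

For constant steps this is Theorem 3.1 of [1], and for variable steps it is Theorem C.1 there. The stochastic result uses the usual oracle model.

**Assumption 1.** $\mathbb E_\xi[F(w;\xi)]=F(w)$ for all $w$.

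**Assumption 2.** $\mathbb E_\xi\|F(w;\xi)-F(w)\|^2\le\sigma^2$ for all $w$.

**Assumption 3.** The samples are drawn in the order $\eta_0,\xi_0,\eta_1,\xi_1,\dots$, each independently of the past.

In [1] the last assumption is worded as independence of the samples from the iterates. We read it, together with the sampling step of the algorithm, in the customary sense of fresh draws.

**Theorem 3.2** (stochastic). *Under Assumptions 1–3, suppose that we run*

*(i) FBF with $\alpha_k\le 1/(\sqrt2L)$, or*

*(ii) FBFp with $\alpha_k\le 1/(3L)$.*

*Then*

$$
\mathbb E[G_B(\bar w_K)]\le\frac{D^2+13\sigma^2\sum\alpha_k^2}{2A}.
$$

This is Theorem 3.2 of [1] with 13 in place of 18. If $\alpha$ is an admissible step size, the choice $\alpha_k=\alpha/\sqrt K$ gives the rate $\mathcal O(1/\sqrt K)$. The choice $\alpha_k=\alpha/\sqrt{k+1}$ gives $\mathcal O(\log K/\sqrt K)$.

## 4 A toy example

The exchange of supremum and expectation cannot be justified after the fact. The same argument is used in [1, Theorem C.2] to claim that stochastic FBF with $\alpha_k\le\alpha<1/L$ satisfies

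$$
2A\,\mathbb E[G_B(\bar w_K)]\le D^2+\frac{4\sigma^2\sum\alpha_k^2}{1-\alpha^2L^2}. \tag{3}
$$

We show that this refinement is false.

On $\mathbb R^4=\mathbb R\times\mathbb C\times\mathbb R$ take $L=\pi/10$ and

$$
F(a,\zeta,b)=(0,\,iL\zeta,\,-\tfrac12),\qquad r(a,\zeta,b)=\begin{cases}|a|&\text{if } b\le\frac{11}2,\\+\infty&\text{otherwise.}\end{cases}
$$

Let $z_0=0$, and let $B$ be the triangle with vertices $0$ and $(0,\pm2,\frac{11}2)$. Then $D^2=34.25$.

The samples are uniform signs and $F(w;\xi)=F(w)+\xi n(w)$. Here $n(0)=(1,0,0)$, $n(0,0,\frac12)=(0,1,0)$, and $n=0$ elsewhere, so $\sigma=1$. Take $\alpha=\alpha_0=1$, $\alpha_k=1/N$ for $k\ge1$, and $K=10N+1$.

The first iteration gives $w_0=(0,0,\frac12)$ and $z_1=(\eta_0,-\xi_0,\frac12)$. From then on the complex coordinate is nonzero, so no further noise enters. With $\mu=1-iL/N-L^2/N^2$ we get, for $1\le k\le10N$,

$$
w_k=\Big(\eta_0\big(1-\tfrac kN\big)_+,\ \ -\xi_0\big(1-\tfrac{iL}N\big)\mu^{k-1},\ \ \tfrac12+\tfrac k{2N}\Big).
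$$

Write $\bar w_K=(\bar a,\bar\zeta,\bar b)$ and let $N\to\infty$. Since $\mu^{10N}\to e^{-i\pi}=-1$,

$$
A|\bar a|\to\tfrac12,\qquad iLA\bar\zeta=-\xi_0(1-\mu^{10N})\to-2\xi_0,\qquad A\big(\tfrac{11}2-\bar b\big)\to30 .
$$

Testing the gap at $z=(0,2\xi_0,\frac{11}2)\in B$ gives, for each of the four values of $(\eta_0,\xi_0)$,

$$
2A\,G_B(\bar w_K)\ge 2A|\bar a|-2\langle2\xi_0,iLA\bar\zeta\rangle+A\big(\tfrac{11}2-\bar b\big)\longrightarrow1+8+30=39 .
$$

The right side of (3) tends to $34.25+4/(1-\pi^2/100)<38.7$. Hence (3) fails for large $N$. Theorem A.1 shows that it becomes true when $4$ is replaced by $(1+\sqrt2)^2$.

## 5 Conclusion

The gap bounds for FBF and FBFp hold because, up to noise, the corrections have no larger a sum of squares than the proximal steps. Working with these totals treats both methods and both oracles together. The identity that bounds the gap also bounds the variance of the last iterate, which lets the supremum stay inside the expectation at no cost in the coefficient of $D^2$.

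## A Refined theorem

The proof covers every step size strictly below the deterministic limits.

**Theorem A.1.** *Under Assumptions 1–3, let $\alpha_kL\le\theta$ for all $k$. Then*

$$
\mathbb E[G_B(\bar w_K)]\le\frac{D^2+C\sigma^2\sum\alpha_k^2}{2A},\qquad
C=\begin{cases}\dfrac{(1+\sqrt2)^2}{1-\theta^2}&\text{for FBF with }\theta<1,\\[3mm] \dfrac{(1+\sqrt2-\theta)^2}{1-2\theta}&\text{for FBFp with }\theta<\frac12.\end{cases}
$$

*Remark.* For FBFp this contains Theorem C.3 of [1], which requires $u:=1-8\theta^2>0$ and has the constant $9+1/u$. Indeed, with $t=1-2\theta$ we have $u+\frac23=4t-2t^2-\frac13\le\frac{12}5t$, and so

$$
C=\frac{(\sqrt2+\frac12)^2}{t}+\sqrt2+\frac12+\frac t4\le3+\frac{15}{4t}\le3+\frac9{u+2/3}\le9+\frac1u .
$$

## B Proofs

### B.1 Preparations

The deterministic case is included by taking $\sigma=0$. After a translation we may assume $z_0=0$, so that $\|z\|\le D$ on $B$. By induction all iterates are square integrable, since $F$ and the proximal maps are Lipschitz and the variance is bounded. Put

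$$
p^2:=\sum\mathbb E\|z_{k+1}-w_k\|^2,\qquad q^2:=\sum\mathbb E\|z_k-w_k\|^2,\qquad s^2:=\sigma^2\sum\alpha_k^2,
$$

with $p,q,s\ge0$. Denote the oracle errors by

$$
e_k:=\alpha_k\big(F(w_k;\xi_k)-F(w_k)\big),\qquad e_k':=\alpha_k\big(F(\diamondsuit_k;\triangle_k)-F(\diamondsuit_k)\big),\qquad M:=\sum e_k .
$$

Both $e_k$ and $e_k'$ have second moment at most $\alpha_k^2\sigma^2$. The samples drawn before $\xi_k$ determine $w_k$, $e_k'$ and $e_0,\dots,e_{k-1}$, and conditionally on these samples $e_k$ has mean zero. Hence

$$
\mathbb Ee_k=0,\qquad \mathbb E\langle e_k,w_k\rangle=0,\qquad \mathbb E\|M\|^2\le s^2,\qquad \sum\mathbb E\|e_k'-e_k\|^2\le2s^2. \tag{4}
$$

### B.2 A unified estimate

**Proposition B.1.** *For both methods and arbitrary step sizes,*

$$
2A\,\mathbb E[G_B(\bar w_K)]\le D^2+(p+s)^2-q^2 .
$$

*Proof.* The proximal step says that $z_k-\alpha_kF(\diamondsuit_k;\triangle_k)-w_k\in\alpha_k\partial r(w_k)$. By the definition of $z_{k+1}$, this is the same as

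$$
g_k:=z_k-z_{k+1}-e_k\in\alpha_k(F+\partial r)(w_k). \tag{5}
$$

By (2) and the subgradient inequality, $\alpha_k\big(H(w_k,z)+r(w_k)-r(z)\big)\le\langle g_k,w_k-z\rangle$ for every $z$. Sum over $k$ and use the convexity of $H(\cdot,z)+r$. Since $\sum g_k=-(z_K+M)$, we obtain for every realization

$$
2A\,G_B(\bar w_K)\le2\sum\langle g_k,w_k\rangle+2\sup_{z\in B}\langle z_K+M,z\rangle\le2\sum\langle g_k,w_k\rangle+D^2+\|z_K+M\|^2. \tag{6}
$$

Next, sum the identity

$$
2\langle z_k-z_{k+1},w_k\rangle=\|z_{k+1}-w_k\|^2-\|z_k-w_k\|^2+\|z_k\|^2-\|z_{k+1}\|^2
$$

and take expectations. Because $z_0=0$ and $\mathbb E\langle e_k,w_k\rangle=0$, the result is

$$
2\sum\mathbb E\langle g_k,w_k\rangle=p^2-q^2-\mathbb E\|z_K\|^2. \tag{7}
$$

Combining (6), (7) and (4) gives

$$
2A\,\mathbb E[G_B(\bar w_K)]\le D^2+p^2-q^2+s^2+2\,\mathbb E\langle z_K,M\rangle .
$$

It remains to show that $\mathbb E\langle z_K,M\rangle\le ps$.

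Write $\tilde X:=X-\mathbb EX$, and let $(g_k^*,w_k^*)$ be an independent copy of $(g_k,w_k)$. By (5) and the monotonicity of $F+\partial r$,

$$
2\,\mathbb E\langle\tilde g_k,\tilde w_k\rangle=\mathbb E\langle g_k-g_k^*,w_k-w_k^*\rangle\ge0 .
$$

The centered variables still satisfy $\tilde g_k=\tilde z_k-\tilde z_{k+1}-e_k$, $\tilde z_0=0$ and $\mathbb E\langle e_k,\tilde w_k\rangle=0$. So (7) holds for them too, now with a nonnegative left side. As centering does not increase second moments,

$$
\mathbb E\|\tilde z_K\|^2\le\sum\mathbb E\|\tilde z_{k+1}-\tilde w_k\|^2\le p^2 .
$$

Since $\mathbb EM=0$, the Cauchy–Schwarz inequality gives $\mathbb E\langle z_K,M\rangle=\mathbb E\langle\tilde z_K,M\rangle\le ps$. ∎

Now let $\alpha_kL\le\theta$ for all $k$. The corrections are

$$
z_{k+1}-w_k=\alpha_k\big(F(\diamondsuit_k)-F(w_k)\big)+(e_k'-e_k).
$$

The triangle inequality for the norm $(\sum\mathbb E\|\cdot\|^2)^{1/2}$, Lipschitz continuity and (4) give

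$$
p\le\theta\ell+\sqrt2\,s,\qquad\text{where }\ \ell:=\Big(\sum\mathbb E\|\diamondsuit_k-w_k\|^2\Big)^{1/2}. \tag{8}
$$

We also use the Cauchy–Schwarz inequality in $\mathbb R^2$ with the unit vector $(\rho,\sqrt{1-\rho^2})$:

$$
(\rho q+cs)^2\le q^2+\frac{c^2}{1-\rho^2}\,s^2\qquad(0\le\rho<1). \tag{9}
$$

### B.3 Forward-Backward-Forward

*Proof of Theorems 3.1, 3.2 and A.1 for FBF.* Here $\ell=q$, so (8) gives

$$
p+s\le\theta q+(1+\sqrt2)s .
$$

For $s=0$ and $\theta=1$ this says $p\le q$, and Proposition B.1 yields Theorem 3.1(i). For $\theta<1$, Proposition B.1 and (9) yield Theorem A.1. At $\theta=1/\sqrt2$ the constant is $C=6+4\sqrt2<13$, which proves Theorem 3.2(i). ∎

### B.4 Forward-Backward-Forward-past

*Proof of Theorems 3.1, 3.2 and A.1 for FBFp.* Here $\diamondsuit_k-w_k=(w_{k-1}-z_k)+(z_k-w_k)$ and $w_{-1}=z_0$, so the triangle inequality gives $\ell\le p+q$. Inserting this in (8) and solving for $p$, we get

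$$
p+s\le\frac{\theta}{1-\theta}\,q+\frac{1+\sqrt2-\theta}{1-\theta}\,s .
$$

For $s=0$ and $\theta=1/2$ this says $p\le q$, and Proposition B.1 yields Theorem 3.1(ii). For $\theta<1/2$, Proposition B.1 and (9) yield Theorem A.1. At $\theta=1/3$ the constant is $C=\frac{22}3+4\sqrt2<13$, which proves Theorem 3.2(ii). ∎
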